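# Sparse Convex Bandits with Optimal Dimension Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit convex optimization in $d$ dimensions requires $\Omega(d\sqrt T)$ regret over $T$ rounds. For smooth losses with $s$-sparse gradients, Wang et al. (2018) reduced the dependence on $d$ to a logarithm at the price of $T^{2/3}$ regret, and asked whether the $\sqrt T$ rate can be kept. We show that it can, without smoothness, and we determine how constraints change the answer. For convex losses that depend on $s\ge2$ unknown coordinates, the minimax regret is $D\sqrt T$ up to factors polynomial in $s$ and $\log(dT)$, where $D=1$ on the cube, $D=d^{\min\{1/2,1/p\}}$ on the $\ell_p$ ball, and $D=d$ on the solid simplex. These rates hold for both stochastic and adversarial losses. They follow from a general bound for convex domains that are closed under setting coordinates to zero. For stochastic losses, a black-box reduction to low-dimensional convex bandits attains them in polynomial time, without knowledge of $s$.

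## 1 Introduction

In bandit convex optimization, a learner picks a point $x_t$ from a convex body $K\subset\mathbb R^d$ in each of $T$ rounds and observes a noisy value of a convex loss at $x_t$. Its regret is its total loss minus that of the best fixed point. Regret $\mathrm{poly}(d)\sqrt T$ is attainable up to logarithms (Agarwal et al., 2013; Bubeck et al., 2017), while even linear losses can force $\Omega(d\sqrt T)$ (Dani et al., 2008).

When a system has many tunable parameters, often only $s\ll d$ of them affect the loss. For linear losses, such sparsity reduces the regret to $\tilde O(\sqrt{sdT})$ on any bounded domain (Abbasi-Yadkori et al., 2012). Much less is known for convex losses. Wang et al. (2018) studied unconstrained smooth problems and obtained optimization error of order $T^{-1/3}$ with logarithmic dependence on $d$. They left the rate $T^{-1/2}$ open. Under constraints, the linear case does not even suggest the right answer.

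**Motivating Example (A Hidden Pair).** Let $f(x)=\frac12-\Delta\min\{x_i,x_j\}$ for an unknown pair $i\ne j$. On the $\ell_1$ ball, the action $-e_i$ changes the loss by $\Delta$, so about $d/\Delta^2$ queries to the vertices reveal the pair. On the simplex $\{x\ge0:\sum_kx_k\le1\}$, all vertices have the same loss. No action there has mean squared signal above $\Delta^2/d^2$ for a random pair, so about $d^2/\Delta^2$ queries are needed. This leads to the question:

> ***Can sparse convex losses be learned with $\sqrt T$ regret, and what is the best dependence on the ambient dimension?***

### 1.1 Our Contributions

Call a set *hereditary* (or locally anti-blocking) if it is closed under setting any coordinates to zero. Examples include boxes containing the origin, packing polytopes, and all *unconditional* convex bodies, meaning those invariant under coordinate sign changes. Write $B_p$ for the unit $\ell_p$ ball and $B_p^+$ for its nonnegative part. Thus $B_\infty$ is the cube and $B_1^+$ is the solid simplex.

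**Theorem 1.** *Let $2\le s\le d$ and $1\le p\le\infty$. Let either $K=B_p$ and $D=d^{\min\{1/2,1/p\}}$, or $K=B_p^+$ and $D=d^{1/p}$. For convex losses depending on $s$ unknown coordinates:*

1. *Against adversarial losses, some learner has regret $\tilde O(s^{4.5}D\sqrt T)$.*
2. *Against stochastic losses, a polynomial-time learner has regret $\tilde O(s^5D\sqrt T)$. Without knowledge of $s$, it has regret $\tilde O(s^7D\sqrt T)$.*
3. *If $T\ge4D^2$, every learner has regret at least $D\sqrt T/32$ on some stochastic instance.*

*The upper bounds also hold with $D=\sqrt d$ on every unconditional convex body, and with $D=d$ on every hereditary one.*

The cube case answers the question of Wang et al. (Corollary 10). The simplex case shows that two relevant coordinates already make convex losses harder than linear ones by a factor of about $\sqrt d$.

For a general hereditary body, we define a geometric quantity $\kappa_s(K)$ and prove regret $\tilde O(s^{3.5}\sqrt{\kappa_s(K)T})$ (Theorem 4). Regret $\Omega(\sqrt{\kappa_s(K)T})$ is unavoidable at sparsity $3s$ for large $T$ (Theorem 9).

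### 1.2 Related Work

**Convex Bandits.** Lattimore (2020) proved an adversarial bound of $\tilde O(d^{2.5}\sqrt T)$, and Fokkema et al. (2024) gave the efficient stochastic algorithm that we use as a subroutine. Lattimore (2021) studied losses that depend on one unknown direction. That class contains all linear losses, so it does not avoid the linear dependence on $d$.

**Sparse Zeroth-Order Optimization.** Wang et al. (2018) is the closest work in our feedback model. Balasubramanian and Ghadimi (2022) exploit sparsity when two evaluations share the same randomness. On the cube, one can also tie coordinates together by hashing and solve the smaller problem, as Tyagi and Gärtner (2013) and Nayebi et al. (2019) do for other function classes. That route needs a bound on $s$, and on balls or simplices the tied version of an optimal point is usually infeasible.

**Sparse Linear Bandits.** Carpentier and Munos (2012) find large coordinates by random projections and then run a dense algorithm on them. Dai et al. (2023) grow the set of discovered coordinates over time, alternating a black-box algorithm on that set with random exploration of the rest. Our efficient algorithm uses this outer structure. Their analysis is specific to linear rewards on the sphere. Hao et al. (2021) bound the information ratio of sparse linear bandits.

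**Tools.** Lemma 3 is Owen's (1972) formula for Shapley values, sampled with the arcsine distribution used in fingerprinting codes (Tardos, 2008). We pass from an information inequality to adversarial regret as in Russo and Van Roy (2016) and Bubeck et al. (2015). Lemma 11 adapts the lower-bound argument of Foster et al. (2021). Tests of random length appear in nonstationary bandits (Auer et al., 2019).

*Table 1: Regret bounds, omitting factors polynomial in $s$ and $\log(dT)$.*

| Source | Losses | Domain | Regret |
|---|---|---|---|
| Abbasi-Yadkori et al. (2012) | sparse linear, stochastic | bounded | $\sqrt{dT}$ |
| Wang et al. (2018) | sparse smooth convex, stochastic | $\mathbb R^d$ | $T^{2/3}$ |
| This paper | sparse convex, adversarial | cube | $\sqrt T$ (tight) |
| This paper | sparse convex, adversarial | $\ell_p$ ball | $d^{\min\{1/2,1/p\}}\sqrt T$ (tight) |
| This paper | sparse convex, adversarial | solid simplex | $d\sqrt T$ (tight) |

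## 2 Problem Setup

**Notations.** For $J\subseteq[d]$, the vector $x_J\in\mathbb R^d$ agrees with $x$ on $J$ and is zero elsewhere. A function *depends only on* $S$ if $f(x)=f(x_S)$ for all $x$. It is *$s$-sparse* if this holds for some $|S|\le s$. The notation $\tilde O$ hides powers of $\log(dT)$, and $T\ge2$.

The domain $K$ is a known hereditary convex body, that is, a hereditary compact convex set with nonempty interior. A *loss* is a continuous convex function $K\to[0,1]$. Before play, the environment fixes a set $S$ with $|S|\le s$ and losses $f_1,\dots,f_T$ that depend only on $S$. In round $t$, the learner plays $x_t\in K$ and observes $r_t=f_t(x_t)+\eta_t$, with independent $\eta_t\sim\mathcal N(0,1)$. The upper bounds also cover any smaller known variance, including zero, since the learner can add noise itself.

**Definition (Regret).** The regret is
$$R_T=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in K}\sum_{t=1}^Tf_t(x).$$
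The general case is called *adversarial*. The instance is *stochastic* if all $f_t$ equal one function $f$.

Let $Y$ be hereditary, compact and convex, and let $Q$ be the smallest axis-parallel box containing it. Then $Y$ contains the intersection of $Q$ with each coordinate axis. Averaging these segments gives
$$Q_S/|S|\subseteq Y\qquad\text{for every nonempty }S\subseteq[d].\tag{1}$$

The *slice* $K_J=\{x_J:x\in K\}$ is a subset of $K$ and a convex body in $\mathbb R^J$. The *fiber* over $z\in K_J$ is the hereditary set
$$Y(J,z)=\{y:y_J=0,\ z+y\in K\}.$$
For a loss $f$, define
$$h(z)=\min_{y\in Y(J,z)}f(z+y),\qquad b(z)=f(z)-h(z).$$
The *fiber minimum* $h$ is convex on $K_J$, and $\min h=\min f$. The *hidden gain* $b(z)\ge0$ is the improvement available from coordinates outside $J$.

Let $\mathcal G_s(Y)$ be the set of continuous convex $s$-sparse functions $g:Y\to\mathbb R$ with $g(0)=0$. If $f$ is $s$-sparse, then $g(y)=f(z+y)-f(z)$ belongs to $\mathcal G_s(Y(J,z))$ and $b(z)=-\min g$.

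We use one result on dense convex bandits, stated with a slightly weaker exponent than the original.

**Proposition 2** (Fokkema et al., 2024, stochastic setting). *There is an algorithm $\mathcal F$ with the following guarantee. Let $X\subset\mathbb R^k$ be a convex body and $h:X\to[0,1]$ be convex, and let the observation noise be conditionally centered and 1-sub-Gaussian. Given a horizon $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{t=1}^n\big(h(x_t)-\inf h\big)\le k^2\sqrt n\,\mathrm{polylog}(n,k,1/\delta).$$
*The algorithm runs in polynomial time given standard oracle access to $X$.*

We always take $n\le T$ and $\delta=T^{-4}$, and write the bound as $\rho(k)\sqrt n$, where $\rho(k)\ge1$ is nondecreasing and $\rho(k)=\tilde O(k^2)$. In dimension zero, $\mathcal F$ plays the only point. The bound also covers a run that is stopped early, because the run can be completed virtually and all summands are nonnegative.

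## 3 Framework and Analysis

### 3.1 Main Difficulties and Technical Overview

A natural plan is to optimize over a set $J$ of known relevant coordinates and then perturb the others around the solution. This fails in two ways. On a ball, the solution may lie on the boundary and leave no room to perturb. Even with room, the perturbation may show nothing. Take $f(z,y)=\max\{z-y,-\Delta z\}$ on $[-1,1]\times[0,1]$, with $0<\Delta\le1$. The slice $y=0$ is minimized at $z=0$, and $f(0,y)=0$ for all $y$. Yet $f(1/2,1)=-\Delta/2$.

We instead apply the dense theory to the fiber minimum $h$, which is low-dimensional and has the correct minimum value. The learner cannot observe $h$, and observing $f(z)$ introduces the bias $b(z)$. The main step is to show that a large bias yields information about *which coordinates are relevant*. There is only $O(s\log d)$ of such information to gain, which limits the total squared bias.

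### 3.2 From Variation on a Fiber to a Relevant Coordinate

A *mask* is drawn as follows. Take $\theta$ uniform on $(0,\pi/2)$, and put each $i\in[d]$ in a set $U$ independently with probability $\sin^2\theta$. Define
$$\varphi_i=\pi\,\frac{\mathbf 1\{i\in U\}-\sin^2\theta}{\sin\theta\cos\theta},\qquad w_0=1-\frac{2\theta}\pi.$$

**Lemma 3** (Masking). *Fix $J$, $z\in K_J$, and a loss $f$ that depends only on $S$. Let $(y,w)\in Y(J,z)\times\mathbb R$ be independent of the mask, with $\mathbb Ew^2\le1$. Set $x=z+y_U$ and $A_i(f,\omega)=\mathbb E[\omega\varphi_if(x)]$ for $\omega\in\{w,w_0\}$. Then $\mathbb E(\omega\varphi_i)^2\le\pi^2$, and:*

1. *$A_i(f,\omega)=0$ for all $i\notin S\setminus J$;*
2. *$\sum_iA_i(f,w)=\mathbb E\big[w\,(f(z+y)-f(z))\big]$;*
3. *$\sum_iA_i(f,w_0)=\mathbb Ef(x)-f(z)$.*

*Proof.* Given $(y,w,\theta)$, the variable $\varphi_i$ has mean zero and variance $\pi^2$, and is independent of $U\setminus\{i\}$. This gives the moment bound. It also gives part 1, since for $i\notin S\setminus J$ the value $f(x)$ is determined by $y$ and $U\setminus\{i\}$.

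Now fix $(y,w)$ and let $\Phi(\theta)=\mathbb E[f(x)\mid\theta]-f(z)$. Differentiating the product measure gives
$$\Phi'(\theta)=\frac2\pi\sum_i\mathbb E[\varphi_if(x)\mid\theta].$$
Since $\theta$ has density $2/\pi$, we get $\sum_i\mathbb E[\omega\varphi_if(x)]=\int_0^{\pi/2}\omega\,\Phi'\,d\theta$. Here $\Phi(0)=0$ and $\Phi(\pi/2)=f(z+y)-f(z)$. Taking $\omega=w$ and averaging over $(y,w)$ proves part 2. For $\omega=w_0$, integration by parts gives $\frac2\pi\int\Phi\,d\theta$, which proves part 3. ∎

Each sum has at most $s$ nonzero terms. So any signal on the fiber, and any extra loss caused by exploring it, can be traced to one relevant coordinate at the cost of a factor $s$.

### 3.3 Analysis for Adversarial Losses

**Definition (Fiber complexity).** Let $\kappa_s(K)$ be the infimum of all $\kappa\ge1$ such that every fiber $Y=Y(J,z)$ with $|J|\le2s$ carries a probability distribution $\mu$ with
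$$\big(\min_Yg\big)^2\le\kappa\,\mathbb E_{y\sim\mu}\,g(y)^2\qquad\text{for all }g\in\mathcal G_s(Y).$$

**Theorem 4.** *For every hereditary convex body $K$ and every $s$, some learner has $R_T=\tilde O\big(s^{3.5}\sqrt{\kappa_s(K)T}\big)$ against all adversarial instances.*

The full proof is in Appendix A.

*Proof Sketch.* By duality, we may assume that the losses come from a known prior. Let $J$ be the set of coordinates whose posterior probability of being relevant exceeds $1/2$. There are fewer than $2s$ of them. If a posterior sample has a hidden gain, Lemma 3 traces it to a coordinate outside $J$. A second sample ignores that coordinate with probability at least $1/2$, and then the two samples disagree. Hence the posterior variance controls the hidden gain, and a dense exploration distribution for the fiber minima lifts to $K$. ∎

### 3.4 An Efficient Algorithm for Stochastic Losses

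An efficient test needs a short list of statistics that detects every hidden gain.

**Definition (Probe).** For $\lambda\ge1$, a *$\lambda$-probe* of a fiber $Y$ is a random pair $(y,w)\in Y\times\mathbb R^{3d}$ with $\mathbb Ew_\ell^2\le1$ for $1\le\ell\le3d$ and
$$-\min_Yg\le\lambda\max_\ell\big|\mathbb E[w_\ell\,g(y)]\big|\qquad\text{for all }g\in\mathcal G_s(Y).$$

If all fibers have $\lambda$-probes, then $\kappa_s(K)\le\lambda^2$ by Cauchy–Schwarz.

> **Algorithm 1: Audited convex bandit**
>
> **Input:** horizon $T$, integer $m\ge1$, and a probe for each fiber. Stop after $T$ rounds.
>
> 1. Set $J=\varnothing$ and $N=\lceil T/m\rceil$.
> 2. Start an *epoch*. For each integer $0\le j\le\log_2N$, create a fresh copy $\mathcal F_j$ of $\mathcal F$ on $K_J$, with horizon $\lfloor N/2^j\rfloor$.
> 3. For *steps* $n=1,\dots,N$:
>    - Let $2^j$ be the largest power of two dividing $n$. Play the point $z_n$ proposed by $\mathcal F_j$ and observe $r$.
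>    - Draw $\xi_n\sim\mathcal N(0,1)$ and give $\mathcal F_j$ the feedback $(r+2^{j/2}\xi_n)/2^{(j+1)/2}$.
>    - Run Audit$(J,z_n)$. If it reports any coordinates, add them to $J$ and go to line 2.

> **Algorithm 2: Audit$(J,z)$**
>
> 1. Draw $q\in[N]$ with $\Pr(q\ge k)=1/k$ for $k\in[N]$. Let $L$ be the least odd integer above $8\ln(4d^2T^2)$.
> 2. Play $L$ blocks of $mq$ rounds. In each round, draw a fresh $(y,w)$ from the probe of $Y(J,z)$ and a fresh mask. Play $z+y_U$, observe $r$, and record $r\varphi_iw_\ell$ for all $i\notin J$ and $0\le\ell\le3d$.
> 3. Let $\hat A_{i\ell}$ be the median of the $L$ block averages. Report every $i\notin J$ with $\max_\ell|\hat A_{i\ell}|>9/\sqrt{mq}$.

**Theorem 5.** *If Algorithm 1 is given $\lambda$-probes, then on every stochastic instance,*
$$R_T=\tilde O\Big(s^3\Big(1+\frac{s^2\lambda^2}m\Big)\sqrt{mT}\Big).$$
*Apart from running $\mathcal F$ and sampling probes, it uses $\tilde O(d^2T)$ arithmetic operations.*

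The full proof is in Appendix B.

*Proof Sketch.* An audit lasts $\tilde O(m)$ rounds on average. Because its length is heavy-tailed, it finds a new coordinate with probability at least roughly proportional to $b(z_n)^2$. Thus $\sum_nb(z_n)^2$ stays bounded within an epoch. Consider a copy $\mathcal F_j$ whose added noise has variance above this bound. It cannot reliably distinguish its feedback from feedback generated by $h$, so it has low regret against $\min h=\min f$. This forces the epoch to end soon unless the slice contains a near-optimal point. ∎

## 4 Applications of the Framework

Lemmas 6–8 and Theorem 9 are proved in Appendix C.

### 4.1 Probes for Standard Domains

**Lemma 6** (Box probe). *Let $Y$ be a fiber with bounding box $Q$. If $Q/D\subseteq Y$ for some $D\ge1$, then $Y$ has an $11sD$-probe.*

**Lemma 7** (Axis probe). *Every fiber of an unconditional body has an $s\sqrt{2d}$-probe.*

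Neither construction depends on $s$. Both need only the bounding box of the fiber, which is explicit for $B_p$ and $B_p^+$.

### 4.2 Lower Bounds

**Lemma 8.** *Every learner has $R_T\ge\sqrt T/4$ on some 1-sparse stochastic instance. Moreover, let $f_0\ge1/2$ be a continuous function on $K$. Let $\nu$ be a finitely supported distribution on losses $f$ with $\min f\le1/2-\Delta$, and suppose that*
$$\mathbb E_{f\sim\nu}\big(f(x)-f_0(x)\big)^2\le\frac1{4T}\qquad\text{for all }x\in K.$$
*Then every learner has $R_T\ge\Delta T/8$ on a stochastic instance that is either 1-sparse or in the support of $\nu$.*

*Proof of Theorem 1.* The fibers of $B_p$ and $B_p^+$ are scaled lower-dimensional copies of the same sets, so Lemma 6 applies with $D=d^{1/p}$. By (1), it applies to every hereditary body with $D=d$. Lemma 7 covers unconditional bodies, including $B_p$ for $p\le2$. In each case $\lambda=O(sD)$.

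Theorem 4 now gives part 1. Theorem 5 gives part 2, with $m=\lceil s^4D^2\rceil$ when $s$ is known and $m=\lceil D^2\rceil$ otherwise.

For part 3, apply Lemma 8 with $f_0=1/2$. On $B_p$, take $f=1/2+\Delta x_i$ with $i$ uniform and $\Delta=D/(2\sqrt T)$. The hypothesis holds because $\|x\|_2^2/d\le D^{-2}$.

On $B_p^+$, take $f=1/2-2\Delta\min\{x_i,x_j\}$ with a uniform pair $i\ne j$ and $\Delta=D/(4\sqrt T)$. Then $f((e_i+e_j)/2)=1/2-\Delta$, and
$$\mathbb E\min\{x_i,x_j\}^2\le\mathbb E\,x_ix_j\le(\|x\|_1/d)^2\le D^{-2}.$$
In both cases, $T\ge4D^2$ keeps $f$ in $[0,1]$. ∎

The fiber complexity also gives a lower bound on every hereditary domain.

**Theorem 9.** *For every hereditary convex body $K$, the minimax regret $R_T^*$ over $3s$-sparse stochastic instances satisfies $\liminf_{T\to\infty}R_T^*/\sqrt T\ge\sqrt{\kappa_s(K)}/23$.*

### 4.3 Zeroth-Order Optimization with Sparse Gradients

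The following is the setting of Wang et al. (2018), without their assumptions on the Hessian.

**Corollary 10.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a minimizer in $[-B,B]^d$. Suppose $\|\nabla f(x)\|_0\le s$ and $\|\nabla f(x)\|_1\le H$ for all $x$, and that evaluations have independent $\mathcal N(0,\sigma^2)$ noise. Given these parameters, a polynomial-time algorithm has regret $\tilde O(s^5(HB+\sigma)\sqrt T)$. The average of its queries has expected optimization error $\tilde O(s^5(HB+\sigma)/\sqrt T)$.*

*Proof.* We first show that $f$ is $s$-sparse. Let $C$ be the domain of its convex conjugate. The range of $\nabla f$ lies in $C$ and contains the relative interior of $C$ (Rockafellar, 1970, Theorems 23.4 and 23.5). This relative interior is a convex set covered by finitely many $s$-dimensional coordinate subspaces, so it lies in one of them. The same subspace contains its closure, and hence all gradients.

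Query the origin once to obtain $r_1$, and set $G=HB+\sigma\sqrt{2\ln(2T)}$. With probability at least $1-1/T$, the function $1/2+(f-r_1)/(2G)$ maps the cube $[-B,B]^d$ into $[0,1]$. Its evaluations have known noise variance at most one, so Theorem 1 applies with $D=1$. The failure event adds at most $2HB$ to the regret. The last claim follows from Jensen's inequality. ∎

## 5 Conclusion

We obtained $\sqrt T$ regret for sparse convex bandits, with the optimal power of $d$ on every $\ell_p$ ball and on its nonnegative part. Several gaps remain. We have not optimized the powers of $s$, and our adversarial learner is not efficient. For general hereditary bodies, the lower bound is asymptotic and uses sparsity $3s$. Finally, masking relies on being able to set coordinates to zero, so domains with equality constraints need another way to identify relevant coordinates.

# Supplementary Materials

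## A Omitted Proofs in Section 3.3 (Adversarial Losses)

Write $\rho=\rho(2s)$ and $\kappa=\kappa_s(K)$, which is finite by (1) and Lemma 6. Let $\gamma\ge1$ be a power of two with $\gamma^2\le T$.

### A.1 Exploration in Low Dimension

**Lemma 11.** *Let $X$ be a convex body of dimension at most $2s$, and let $\bar h:X\to[0,1]$ be convex. There is a distribution $P$ on $X$ such that every convex $h:X\to[0,1]$ satisfies*
$$\mathbb E_P\bar h-\inf h\le\frac{2\rho(\log_2\gamma+2)}\gamma+32\rho\gamma\,\mathbb E_P(h-\bar h)^2.$$

*Proof.* For $0\le j\le\log_2\gamma$, run $\mathcal F$ on $\bar h$ with standard Gaussian noise for $n=4^j$ rounds. Let $P_j$ be the law of its action in a uniformly random round. Then
$$\mathbb E_{P_j}\bar h-\inf\bar h\le\rho2^{-j}+T^{-4}\le2\rho2^{-j}.$$

Put $\Delta=\inf\bar h-\inf h$. We claim that
$$\Delta>2\rho2^{-j}\quad\Longrightarrow\quad\mathbb E_{P_j}(h-\bar h)^2\ge\frac1{4n}.\tag{2}$$
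Suppose the conclusion fails. Then the relative entropy from the run on $\bar h$ to the run on $h$ is at most $1/8$, so their total variation distance is at most $1/4$. Hence the run on $\bar h$ satisfies $\sum_t(h(x_t)-\inf h)\le\rho\sqrt n$ with probability at least $3/4-T^{-4}$. By Markov's inequality, it satisfies $\sum_t(h-\bar h)^2(x_t)\le1$ with probability at least $3/4$. Some trajectory satisfies both, and on it
$$n\inf\bar h\le\sum_th(x_t)+\sqrt n\le n\inf h+2\rho\sqrt n.$$
This proves (2).

Let $P=\sum_j\frac{2^j}{2\gamma-1}P_j$. Then $\mathbb E_P\bar h-\inf\bar h\le2\rho(\log_2\gamma+1)/\gamma$, so we are done if $\Delta\le2\rho/\gamma$. Otherwise, take the least $j$ with $\Delta>2\rho2^{-j}$. Since $\Delta\le1$, we have $j\ge1$, and so $\Delta\le4\rho2^{-j}$. By (2),
$$\mathbb E_P(h-\bar h)^2\ge\frac{2^j}{2\gamma}\cdot\frac1{4\cdot4^j}\ge\frac\Delta{32\rho\gamma}.\qquad∎$$

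### A.2 Exploration for a Sparse Posterior

**Lemma 12.** *Let $(S,f)$ be a finitely supported random pair, where $|S|\le s$ and $f$ is a loss depending only on $S$. Let $\bar f=\mathbb Ef$. There is a distribution $\mathcal D$ on $K$ such that*
$$\mathbb E_{\mathcal D}\bar f-\mathbb E\min f\le\frac{3\rho(\log_2\gamma+2)}\gamma+11000\,\rho\gamma\kappa s^2I,\qquad I=\mathbb E_{x\sim\mathcal D}\operatorname{Var}f(x).$$

*Proof.* Let $J=\{i:\Pr(i\in S)>1/2\}$, so $|J|\le2s$. Let $h_f$ and $b_f$ be the fiber minimum and hidden gain of $f$. Apply Lemma 11 on $K_J$ to $\bar h=\mathbb Eh_f$, obtaining $P$. Only finitely many integrals under $P$ enter that lemma's conclusion for the functions $h_f$, so by Carathéodory's theorem we may take $P$ finitely supported.

For each $z$ in its support, choose a distribution $\mu_z$ on $Y(J,z)$ satisfying the inequality in the definition of $\kappa_s(K)$ with constant $2\kappa$. To sample $\mathcal D$, draw $z\sim P$, $y\sim\mu_z$ and a mask, and play $z$ or $z+y_U$ with probability $1/2$ each.

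Fix $z$ and $f$, and set
$$g(y)=f(z+y)-f(z),\qquad e_f(z)=\mathbb Ef(z+y_U)-f(z),\qquad c_f(z)=\max\big\{\|g\|_{L^2(\mu_z)},|e_f(z)|\big\}.$$
Apply Lemma 3 with $w=g(y)/\|g\|_{L^2(\mu_z)}$, or $w=0$ if that norm vanishes. If $c_f(z)>0$, it gives $\omega\in\{w,w_0\}$ and $i\notin J$ with $|A_i(f,\omega)|\ge c_f(z)/s$.

Let $(S',f')$ be an independent copy of $(S,f)$. With probability at least $1/2$ we have $i\notin S'$, and then $A_i(f',\omega)=0$. On this event, Cauchy–Schwarz gives
$$c_f(z)^2/s^2\le\big(A_i(f,\omega)-A_i(f',\omega)\big)^2\le\pi^2\,\mathbb E_{y,U}\big(f-f'\big)^2(z+y_U).$$
Average over $f'$, $f$ and $z$. Since $\mathbb E(f-f')^2=2\operatorname{Var}f$ pointwise, and masked points carry half the weight of $\mathcal D$,
$$\mathbb Ec_f(z)^2\le8\pi^2s^2I\le80s^2I.$$
Consequently $\mathbb Ee_f(z)^2\le80s^2I$ and $\mathbb Eb_f(z)^2\le160\kappa s^2I$.

Put $W=324\kappa s^2I$. Since $h_f(z)=f(z)-b_f(z)$,
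$$\mathbb E\big(h_f(z)-\bar h(z)\big)^2\le2\,\mathbb E_P\operatorname{Var}f(z)+2\,\mathbb Eb_f(z)^2\le4I+320\kappa s^2I\le W.$$
Also,
$$\mathbb E_{\mathcal D}\bar f=\mathbb E_P\bar h+\mathbb Eb_f(z)+\tfrac12\mathbb Ee_f(z)\le\mathbb E_P\bar h+\sqrt W.$$
Average Lemma 11 over $h=h_f$, and use $\min h_f=\min f$ and $\sqrt W\le1/\gamma+\gamma W$. The left side of the claim is then at most $3\rho(\log_2\gamma+2)/\gamma+33\rho\gamma W$. ∎

### A.3 Proof of Theorem 4

We may assume $s\le d$ and $|S|=s$.

**Reduction to finitely many instances.** Fix an interior point $c$ of $K$, and play $(1-1/T)x+c/T$ in place of each action $x$. The induced losses on $K$ still depend only on $S$, and their best total loss is larger by at most one. They are Lipschitz with a constant depending only on $K$ and $T$, because bounded convex functions are uniformly Lipschitz on compact subsets of the interior.

By Arzelà–Ascoli, for each $S$ these losses have a finite $T^{-2}$-net in the uniform norm. Replacing every loss by a nearby net element changes the law of the interaction by at most $T^{-3/2}$ in total variation. It therefore changes any learner's regret by $O(1)$.

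We are left with finitely many instances. The vectors of regrets attainable by randomized learners form a convex set. By the minimax theorem, it suffices to bound the Bayesian regret under an arbitrary known prior.

**A finite set of comparators.** Let $Q$ be the bounding box of $K$, and form a grid by dividing each side of $Q_S$ into $sT$ equal parts. Choose a minimizer $x^*=x^*_S$ of $\sum_tf_t$. By (1), the box $(1-1/T)x^*+Q_S/(sT)$ lies in $K_S$. It contains a grid point $x^\circ$, and convexity gives $\sum_tf_t(x^\circ)\le\sum_tf_t(x^*)+1$. The random pair $\vartheta=(S,x^\circ)$ has entropy at most $\Gamma=s\ln(d(sT+1))$.

**The Bayesian learner.** Condition on the history before round $t$, and let $f_t^\vartheta=\mathbb E[f_t\mid\vartheta]$. This is a loss that depends only on $S$. Draw $x_t$ from the distribution that Lemma 12 gives for $(S,f_t^\vartheta)$, and let $I_t$ be the corresponding value of $I$. Since $\mathbb Ef_t(x^\circ)\ge\mathbb E\min f_t^\vartheta$,
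$$\mathbb E[f_t(x_t)-f_t(x^\circ)]\le\frac{3\rho(\log_2\gamma+2)}\gamma+11000\,\rho\gamma\kappa s^2I_t.$$
For a fixed action distribution, both sides are continuous in the posterior, which lies in a finite-dimensional simplex. With an extra slack of $1/T$, finitely many action distributions therefore suffice, so the choice can be made measurably.

Given $x_t$, the observation $r_t$ is sub-Gaussian with variance proxy $5/4$. By the variational formula for relative entropy, the conditional mutual information between $\vartheta$ and $(x_t,r_t)$ is at least $\frac25I_t$. The chain rule gives $\sum_t\mathbb EI_t\le\frac52\Gamma$. Hence the Bayesian regret is
$$\tilde O\big(\rho T/\gamma+\rho\gamma\kappa s^2\Gamma\big).$$
If $T\ge\kappa s^2\Gamma$, choose $\gamma$ to be the largest power of two not exceeding $\sqrt{T/(\kappa s^2\Gamma)}$. This gives $\tilde O(\rho s\sqrt{\kappa\Gamma T})=\tilde O(s^{3.5}\sqrt{\kappa T})$. Otherwise the trivial bound $T$ suffices. ∎

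## B Omitted Proofs in Section 3.4 (Stochastic Losses)

We may assume $m\le T$, since otherwise the bound exceeds $T$. Write
$$\rho=\rho(s),\qquad f^*=\min f,\qquad\Lambda=1+s^2\lambda^2/m,\qquad V=3000\Lambda\ln T.$$

### B.1 A Single Audit

For an audit at $z$, use the notation of Lemma 3 and define
$$a(z)=\max_{i,\ell}|A_i(f,w_\ell)|,\qquad u(z)=\min\{1,m\,a(z)^2\},\qquad e(z)=\mathbb Ef(z+y_U)-f(z).$$
Lemma 3 and the probe property give $|e(z)|\le s\,a(z)$ and $b(z)\le\lambda s\,a(z)$. Both quantities are also at most one, so
$$\max\{b(z)^2,e(z)^2\}\le\Lambda\,u(z).\tag{3}$$

**Lemma 13.** *An audit reports a coordinate outside $S$ with probability at most $T^{-2}$. The probability $\alpha(z)$ that it reports some coordinate satisfies $u(z)\le650\,\alpha(z)+325/N$.*

*Proof.* Condition on $q$. The recorded value $r\varphi_iw_\ell$ has mean $A_i(f,w_\ell)$ and second moment at most $2\pi^2<20$. By Chebyshev's inequality, a block average errs by more than $9/\sqrt{mq}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}$. There are at most $4d^2$ medians, so all are accurate with probability at least $1-T^{-2}\ge1/2$.

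On this event, Lemma 3 shows that only coordinates in $S$ are reported. Also, some coordinate is reported if $a(z)>18/\sqrt{mq}$, which holds when $q>324/u(z)$.

If $u(z)<325/N$, the second claim is immediate. Otherwise $k=\lfloor324/u(z)\rfloor+1\le325/u(z)\le N$, and $\alpha(z)\ge\frac12\Pr(q\ge k)\ge u(z)/650$. ∎

### B.2 A Single Epoch

Condition on the history at the start of an epoch with $J\subseteq S$. Ignore the limit of $T$ rounds, and let the epoch run until a coordinate is reported or $N$ steps are complete. This can only increase its regret. Let $\tau\le N$ be its number of steps.

**Lemma 14.** $\ \mathbb E\sum_{n\le\tau}\big(f(z_n)-f^*+|e(z_n)|\big)=\tilde O(\Lambda\rho\sqrt N)$.

*Proof.* Let $f_J=\min_{K_J}f$ and $\Delta=f_J-f^*$.

**The total squared bias.** The process
$$\mathbf 1\{\text{no report in steps }1,\dots,n\}\exp\Big(\sum_{n'\le n}\alpha(z_{n'})\Big)$$
is a nonnegative supermartingale, because $(1-\alpha)e^\alpha\le1$. By Ville's inequality, $\sum_{n\le\tau}\alpha(z_n)\le2\ln T+1$ with probability at least $1-T^{-2}$. Lemma 13 then gives $\sum_{n\le\tau}u(z_n)\le3000\ln T$. By (3),
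$$\sum_{n\le\tau}b(z_n)^2\le V,\qquad\sum_{n\le\tau}|e(z_n)|\le\sqrt{NV}.\tag{4}$$

**Regret within the slice.** Copy $\mathcal F_j$ is called at most $\lfloor N/2^j\rfloor$ times. It sees the convex function $f/2^{(j+1)/2}$ on $K_J$ with Gaussian noise of variance $(1+2^j)/2^{j+1}\le1$. Its regret against $f_J$, in the original units, is therefore at most $\rho\sqrt{2N}$ except with probability $T^{-4}$. Summing over copies, with probability at least $1-T^{-2}$,
$$\sum_{n\le\tau}\big(f(z_n)-f_J\big)\le(1+\log_2N)\,\rho\sqrt{2N}.\tag{5}$$

**The gap of the slice.** Let $j$ be the least integer with $2^j\ge V$, so $2^j<2V$. If $2^j>N$, then $\tau\Delta\le2V$. Assume now that $2^j\le N$.

Let $\mathcal I$ be the set of steps $n\le\tau$ that call $\mathcal F_j$ and satisfy $\sum_{n'\le n}b(z_{n'})^2\le V$. It is an initial segment of the calls to $\mathcal F_j$. Put $\beta_n=2^{-j/2}b(z_n)\mathbf 1\{n\in\mathcal I\}$. Each $\beta_n$ is determined before $\xi_n$ is drawn, and $\sum_n\beta_n^2\le1$. Define a probability measure $\mathbb Q$ by
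$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\sum_n\beta_n\xi_n-\frac12\sum_n\beta_n^2\Big).$$
Under $\mathbb Q$, each $\xi_n+\beta_n$ is conditionally standard Gaussian, and all other conditional laws are unchanged. For $n\in\mathcal I$, the feedback before rescaling is
$$f(z_n)+\eta+2^{j/2}\xi_n=h(z_n)+\eta+2^{j/2}(\xi_n+\beta_n).$$
So under $\mathbb Q$, the steps in $\mathcal I$ form a stopped run of $\mathcal F_j$ on the rescaled fiber minimum. Recall that $\min h=f^*$. Thus the event
$$E=\Big\{\sum_{n\in\mathcal I}\big(h(z_n)-f^*\big)>\rho\sqrt{2N}\Big\}$$
has $\mathbb Q(E)\le T^{-4}$. Moreover,
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\mathbb E_{\mathbb P}\Big[e^{\sum\beta_n\xi_n-\frac12\sum\beta_n^2}\,e^{\sum\beta_n^2}\Big]\le\exp(1).$$
By Cauchy–Schwarz, $\mathbb P(E)\le2T^{-2}$.

Suppose (4) holds and $E$ does not. Then $\mathcal I$ contains all calls to $\mathcal F_j$, and $|\mathcal I|\le N/V$. Summing $\Delta\le b(z_n)+h(z_n)-f^*$ over $\mathcal I$ gives
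$$|\mathcal I|\,\Delta\le\sqrt{|\mathcal I|V}+\rho\sqrt{2N}\le3\rho\sqrt N.$$
The calls occur at odd multiples of $2^j$. So either $\tau<2^j$ or $|\mathcal I|\ge\tau/(3\cdot2^j)$. In all cases,
$$\tau\Delta\le18V\rho\sqrt N.\tag{6}$$

Combining (4), (5) and (6) bounds the sum in the lemma with probability at least $1-4T^{-2}$. The sum never exceeds $2T$, so the remaining event contributes $O(1)$. ∎

### B.3 Proof of Theorem 5

Given $z_n$, the expected regret of step $n$, including its audit, is
$$\big(f(z_n)-f^*\big)+Lm\,\mathbb E[q]\,\big(f(z_n)-f^*+e(z_n)\big).$$
Since $\mathbb Eq\le1+\ln N$, Lemma 14 bounds the expected regret of an epoch with $J\subseteq S$ by
$$\tilde O(m\Lambda\rho\sqrt N)=\tilde O(\Lambda\rho\sqrt{mT}).$$

Each step uses at least $m$ rounds, so an epoch that completes $N$ steps exhausts the horizon. Every epoch before the last therefore enlarges $J$, and at most $s+1$ epochs have $J\subseteq S$.

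There are at most $T$ audits. By Lemma 13, an irrelevant coordinate is ever added with probability at most $1/T$, so all other epochs contribute at most one to the regret. Substituting $\rho=\tilde O(s^2)$ proves the regret bound. Each round updates $O(d^2)$ statistics, which gives the running time. ∎

## C Omitted Proofs in Section 4 (Probes and Lower Bounds)

### C.1 Proof of Lemma 6

Let $c$ be the center of the box $Q/D$, and let $v_i$ be its half-widths. Draw independent $\zeta_i$ with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$, and set $y_i=c_i+v_i\zeta_i$. The negative logarithmic derivative of this density is $\psi_i=\pi\tan(\pi\zeta_i/2)$. It satisfies $\mathbb E\psi_i^2=\pi^2$ and $\mathbb E\zeta_i\psi_i=1$, so $\mathbb E(\zeta_i\psi_i-1)^2\le\pi^2$. Let $w$ list the variables
$$1,\qquad\psi_i/\pi,\qquad(\zeta_i\psi_i-1)/\pi\qquad(i\in[d]),$$
padded with zeros.

Let $g\in\mathcal G_s(Y)$ depend only on $S$, and write $F(\zeta)=g(y)$. A minimizer of $g$ lies in $Q$, so it corresponds to some $\zeta^*$ with $\|\zeta^*\|_\infty\le2D$. By convexity, for almost every $\zeta\in[-1,1]^d$,
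$$\min g\ge F(\zeta)+\sum_{i\in S}(\zeta_i^*-\zeta_i)\,\partial_iF(\zeta).$$
The function $F$ is absolutely continuous along coordinate segments, and the density vanishes at $\pm1$. Integration by parts gives $\mathbb E\,\partial_iF=\mathbb E[\psi_iF]$ and $\mathbb E[\zeta_i\partial_iF]=\mathbb E[(\zeta_i\psi_i-1)F]$. Taking expectations,
$$-\min g\le\big(1+\pi s(2D+1)\big)\max_\ell|\mathbb E[w_\ell g]|\le11sD\max_\ell|\mathbb E[w_\ell g]|.\qquad∎$$

### C.2 Proof of Lemma 7

The bounding box of the fiber has the form $\prod_i[-v_i,v_i]$. Choose one of the $2d$ pairs $(i,\pm)$ uniformly and set $y=\pm v_ie_i$. Let $w$ be $\sqrt{2d}$ times the indicator vector of this choice, padded with zeros. Then
$$\max_\ell|\mathbb E[w_\ell g]|=\max_{i,\pm}|g(\pm v_ie_i)|/\sqrt{2d}.$$
Take a minimizer $y^*$ of $g$ with at most $s$ nonzero coordinates. The point $y'=-y^*/s$ lies in the convex hull of the points $\pm v_ie_i$. Since $0=(y^*+sy')/(s+1)$, convexity gives
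$$-g(y^*)\le s\,g(y')\le s\max_{i,\pm}|g(\pm v_ie_i)|.\qquad∎$$

### C.3 Proof of Lemma 8

Let $\chi$ be an affine function of $x_1$ with range $[-1,1]$ on $K$, and consider the two losses $\frac12\pm\chi/(2\sqrt T)$. On any trajectory, their regrets sum to $\sqrt T$. The relative entropy between the two runs is at most $1/2$, so their total variation distance is at most $1/2$. The two expected regrets thus sum to at least $\sqrt T/2$. This proves the first claim, and also the second when $\Delta<2/\sqrt T$.

Now let $\Delta\ge2/\sqrt T$. Let $N_f$ count the rounds with $f(x_t)<1/2-\Delta/2$. In each such round, $|f-f_0|(x_t)>\Delta/2$. So when the feedback comes from $f_0$,
$$\mathbb E_\nu\mathbb E_{f_0}N_f\le\frac4{\Delta^2}\cdot T\cdot\frac1{4T}\le\frac T4.$$
The average relative entropy from the run on $f_0$ to the run on $f$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence $\mathbb E_\nu\mathbb E_fN_f\le T/2$. Every other round costs at least $\Delta/2$, so the average regret is at least $\Delta T/4$. ∎

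### C.4 Proof of Theorem 9

If $\kappa_s(K)=1$, use the first claim of Lemma 8. Otherwise fix $1\le\kappa<\kappa_s(K)$. There is a fiber $Y=Y(J,z)$ with $|J|\le2s$ on which every distribution $\mu$ admits some $g\in\mathcal G_s(Y)$ with $\min g=-1$ and $\mathbb E_\mu g^2<1/\kappa$. The distributions on $Y$ form a weakly compact convex set. By Sion's minimax theorem, some finitely supported distribution $\nu$ on such functions satisfies
$$\max_{y\in Y}\mathbb E_{g\sim\nu}\,g(y)^2<2/\kappa.\tag{7}$$

Each $g$ is a uniform limit on $Y$ of maxima of finitely many affine minorants in its relevant coordinates. We may therefore replace each $g$ by an $s$-sparse convex function on $\mathbb R^d$ with $\min_Yg\le-1$, keeping (7). By compactness of $K$, there is $\varepsilon>0$ such that $\mathbb E_\nu\,g(x-x_J)^2<2/\kappa$ for all $x\in K$ with $\|x_J-z\|_2\le\varepsilon$.

Set $\Delta=\sqrt{\kappa/(8T)}$, and define
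$$v(x)=\frac{\|x_J-z\|_2}{2\operatorname{diam}K}-\Delta,\qquad f_0(x)=\tfrac12+\max\{0,v(x)\},\qquad f_g(x)=\tfrac12+\max\{\Delta\,g(x-x_J),v(x)\}.$$
For all large $T$, each $f_g$ is a $3s$-sparse loss that equals $f_0$ wherever $\|x_J-z\|_2>\varepsilon$. Elsewhere $|f_g-f_0|\le\Delta|g(x-x_J)|$. So $\mathbb E_\nu(f_g-f_0)^2\le2\Delta^2/\kappa=1/(4T)$ throughout $K$.

On the fiber over $z$, the function $f_g$ attains the value $1/2-\Delta$. Lemma 8 gives $R_T^*\ge\Delta T/8\ge\sqrt{\kappa T}/23$. Letting $\kappa$ increase to $\kappa_s(K)$ completes the proof. ∎
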